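# Finite-dimensional sufficient optimality conditions for optimal control problems with arbitrary constant delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear optimal control problems with finitely many constant delays in the state and the control. The right endpoint is free, the control set is compact, and the data have Lipschitz derivatives in the state and control variables. Neither commensurability nor convexity is assumed. To each candidate process we attach explicit non-delayed problems. The candidate is a global minimizer with quadratic growth in $L^2$ if and only if it has the corresponding property in one of them. Equivalently, it has a Hamilton–Jacobi verification function of finitely many variables with positive margin. This function involves shifted values of the state and its values at finitely many fixed nodes. We characterize the margins that can be approached without nodes; to second order the answer is a frequency condition. We also obtain a finite-dimensional Riccati test that is necessary and sufficient for coercivity of the second variation. On horizons of at least twice the largest delay, the growth hypothesis can be dropped for all problems exactly when the delays are commensurable.

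## 1. Introduction

Incubation periods, transport lags and slowly acting treatments lead to optimal control problems in which both the state and the control appear with delays. Necessary conditions for such problems are well developed, and the maximum principle of Boccia and Vinter [2] allows delays with irrational ratios. To prove that a candidate is optimal one needs a sufficient condition, preferably one stated in finitely many variables. We ask how much such conditions can prove.

One line of work removes the delays. Guinn [8] cuts the horizon into pieces of equal length and treats the pieces as components of a larger non-delayed system. Göllmann, Kern and Maurer [7] extend this to different state and control delays with a rational ratio. Lemos-Paião, Silva and Torres [12] combine the reduction with a theorem of Lee and Markus [11] to treat systems linear in the state, with cost convex in the state. They study a Hamilton–Jacobi condition for nonlinear systems in [13]; see also the survey [14]. Commensurability is needed in these reductions, because otherwise the pieces do not in general form a closed finite system.

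A second line works with the delayed problem directly. It goes back to Hughes [9] and includes the conjugate-point conditions of Palm and Schmitendorf [16] and the Riccati-type inequalities of Chan and Yung [3] and Lee and Yung [10]. The introduction of [12] records two shortcomings of this literature. The conjugate-point conditions are only necessary, and some second-order sufficient conditions postulate a matrix function without a way to compute it.

Without delays, verification functions are known to characterize optimality under mild hypotheses, by results of Clarke and Vinter [4] and Vinter [18]. With delays, dynamic programming leads to equations on infinite-dimensional spaces of histories [5, 6]. We know of no finite-dimensional converse theorem for incommensurable delays.

The present paper treats problems with a free right endpoint under Assumption 3.1, and proves the following.

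1. Every global minimizer with quadratic growth in $L^2$ can be proved optimal through an explicit non-delayed problem, and hence by a verification function of finitely many variables. The non-delayed problem depends on the candidate. Arbitrary global minimizers are characterized by allowing an arbitrarily small negative margin (Theorems 4.1 and 4.2).
2. Verification functions that use only shifted values $x(t+\gamma)$, however many, test optimality in a different problem, made of coupled copies of the system (Theorem 4.3). To second order, they test whether the second variation stays positive when $i\omega I$ is added to the state matrix, for every real $\omega$ (Theorem 4.5).
3. Coercivity of the second variation is equivalent to the success of an ordinary Riccati test, of sufficiently large dimension, with explicit coefficients (Theorem 4.5).
4. On horizons of at least twice the largest delay, all minimizers of all problems have exact verification functions if and only if the delays are commensurable (Theorem 4.6).

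Several ideas are borrowed. The closest precedent for the frequency condition is Bliman's theorem [1], by which matrix inequalities in increasingly many delayed samples characterize strong delay-independent stability of time-invariant linear systems. Pointwise inequalities in delayed samples also arise as duals of occupation-measure relaxations [15]. Rapid switching adapted to several delays is familiar from relaxation theory [19, 2]. Our boundary estimate is Følner's, and the nodes play the part of the corners of Morse's broken extremals.

Section 2 recalls two facts on non-delayed problems. Section 3 introduces the delayed problem and the objects attached to it. The theorems are proved in Section 4, an example is worked out in Section 5, and Section 6 concludes.

## 2. Non-delayed optimal control problem

Given times $\tau_0<\dots<\tau_M$, consider the problem

$$
\min\ \int_{\tau_0}^{\tau_M}\Lambda(\tau,\Xi,\Theta)\,d\tau+\sum_{i=1}^M G_i(\Xi(\tau_i)),
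\qquad \dot\Xi=\Phi(\tau,\Xi,\Theta),
\tag{O}
$$

with finite-dimensional state $\Xi$ and control $\Theta$.

**Theorem 2.1** (dynamic programming). *Let $\Theta$ range over a compact set. Let $\Phi,\Lambda$ be measurable in $\tau$, and bounded and Lipschitz in $(\Xi,\Theta)$ on bounded sets, uniformly in $\tau$. Let $\Phi$ have linear growth and the $G_i$ be locally Lipschitz.*

*Then the value function $V$ is Lipschitz on bounded subsets of each strip $\tau_{i-1}<\tau<\tau_i$. It satisfies $V(\tau_i-,\cdot)=V(\tau_i+,\cdot)+G_i$, where $V(\tau_M+,\cdot)=0$. For almost every $(\tau,\Xi)$ and all $\Theta$,*

$$
\partial_\tau V+\partial_\Xi V\,\Phi+\Lambda\ge0 .
$$

The Lipschitz bound follows from Gronwall's inequality. For the last assertion, use the principle of optimality with constant controls from a countable dense set. Differentiate at points where $V$ is differentiable and $\tau$ is a Lebesgue point of the corresponding data.

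**Theorem 2.2** (Riccati test). *Let*

$$
\Phi=\mathsf A\Xi+\mathsf B\Theta,\qquad
\Lambda=\Xi^\top\mathsf Q\Xi+2\Theta^\top\mathsf N\Xi+\Theta^\top\mathsf R\Theta,\qquad
G_i=\Xi^\top\mathsf G_i\Xi,
$$

*with bounded measurable coefficients and symmetric $\mathsf Q,\mathsf R,\mathsf G_i$. Let $\Theta\in L^2$ be unconstrained, with a dimension that may change at the $\tau_i$, and let $\Xi(\tau_0)$ range over a subspace $Y$. The cost is coercive in $(\Xi(\tau_0),\Theta)$ if and only if the following three conditions hold:*

- *$\mathsf R$ is uniformly positive definite;*
- *the solution of*
$$
-\dot P=\mathsf A^\top P+P\mathsf A+\mathsf Q-(\mathsf B^\top P+\mathsf N)^\top\mathsf R^{-1}(\mathsf B^\top P+\mathsf N),
$$
*with $P(\tau_M+)=0$ and $P(\tau_i-)=P(\tau_i+)+\mathsf G_i$, exists back to $\tau_0$;*
- *$P(\tau_0)$ is positive definite on $Y$.*

For one interval and $Y=\{0\}$ this is classical; it is, for instance, the deterministic case of the equivalence between uniform convexity and Riccati solvability in [17]. The stated form follows by minimizing over the subintervals in reverse order.

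## 3. Delayed optimal control problem

Fix $T>0$ and $0=h_0<h_1<\dots<h_d$, with $d\ge1$. For $z=(x,u)$ with values in $\mathbb R^n\times\mathbb R^m$, put

$$
[z](t)=\big(z(t-h_0),\dots,z(t-h_d)\big).
$$

The delayed problem is

$$
\min\ J(u)=\int_0^T L(t,[z](t))\,dt,\qquad \dot x(t)=f(t,[z](t)),\qquad u(t)\in\Omega .
\tag{P}
$$

The value $x(0)$ and a bounded measurable history of $z$ on $[-h_d,0)$ are prescribed. Controls are measurable. We write $Z=(Z_0,\dots,Z_d)$, $Z_j=(x_j,u_j)$, for the second argument of $f$ and $L$, and $\|\cdot\|$ for the norm of $L^2(0,T)$.

**Assumption 3.1.** The set $\Omega$ is compact. The functions $f,L$ are measurable in $t$ and differentiable in $Z$. The functions $f(\cdot,0)$, $L(\cdot,0)$, $\partial_ZL(\cdot,0)$ and $\partial_Zf$ are bounded. Both $\partial_Zf$ and $\partial_ZL$ are Lipschitz in $Z$, uniformly in $t$.

Fix an admissible process $z^*$, called the *candidate*. We take $z-z^*$ as the new unknown and subtract from $f,L$ their values along $z^*$. The candidate and the history are then zero, and

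$$
f(t,0)=0,\qquad L(t,0)=0,\qquad u(t)\in U(t):=\Omega-u^*(t).
$$

For $t<h_j$ we make $f,L$ independent of $Z_j$ by substituting $Z_j=0$. Outside $[0,T]$ we set $f=0$, $L=0$ and $U=\{0\}$. Processes are thus defined on $\mathbb R$, with constant state after $T$.

**Definition 3.2.** The *growth constant* of the candidate is

$$
c_*=\sup\{c\in\mathbb R:\ J(u)\ge c\|u\|^2\text{ for all admissible }u\}\in[-\infty,\infty].
$$

The candidate is a global minimizer exactly when $c_*\ge0$. It has *quadratic growth* if $c_*>0$.

### 3.1. Removing the first-order terms in the state

Put $H(t,Z)=L(t,Z)+p(t)f(t,Z)$, where the row vector $p$ solves the adjoint equation

$$
-\dot p(t)=\sum_j\partial_{x_j}H(t+h_j,0),\qquad p(T)=0 .
$$

Define $\ell_j(t)=\partial_{Z_j}H(t,0)$, $b(t)=\sum_j\partial_{u_j}H(t+h_j,0)$ and

$$
R(t,Z)=H(t,Z)-\sum_j\ell_j(t)Z_j,\qquad E(t,Z)=R(t,Z)+b(t)u_0 .
$$

Integrating $p\dot x$ by parts and shifting the linear terms gives

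$$
J(u)=\int_0^TE(t,[z](t))\,dt. \tag{1}
$$

Since $\partial_ZR(t,0)=0$, there is a constant $K$ such that

$$
\begin{aligned}
|f(t,Z)-f(t,Z')|&\le K|Z-Z'|,\\
|R(t,Z)-R(t,Z')|&\le K(|Z|+|Z'|)\,|Z-Z'|.
\end{aligned}
\tag{2}
$$

### 3.2. Verification functions

Choose *nodes* $0<t_1<\dots<t_q\le T$, where $q=0$ is allowed. Introduce independent variables $y=(y_1,\dots,y_q)$ and $\zeta_\gamma=(\xi_\gamma,\theta_\gamma)$, $\gamma\in\mathbb R$. At time $\tau$, the variable $\zeta_\gamma$ stands for $z(\tau+\gamma)$, and $y_i$ stands for $x(t_i)$.

A *window function* is a function $W(\tau,\zeta,y)$ that involves finitely many $\zeta_\gamma$. We require it to be measurable in $\tau$, continuous in $(\zeta,y)$, bounded on bounded sets, zero for large $|\tau|$, and zero at $(\zeta,y)=0$. Its shift by $\eta\in\mathbb R$ is

$$
(\sigma_\eta W)(\tau,\zeta,y)=W\big(\tau+\eta,(\zeta_{\eta+\gamma})_\gamma,y\big).
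$$

We regard $f,L,E$ as window functions by setting $Z_j=\zeta_{-h_j}$. A *transfer term* is a finite sum of differences $W-\sigma_\eta W$. Such terms express a change of the integration variable, and integrate to zero along every process.

Let $X\subset\mathbb R^n$ be a large closed ball centred at zero, specified in Section 3.3.

**Definition 3.3.** Let $S(\tau,\xi,y)$ involve finitely many $\xi_\gamma$. Suppose that, for some $\tau_0<\dots<\tau_M$, it vanishes outside $[\tau_0,\tau_M]$ and is Lipschitz on bounded subsets of each strip $\tau_{i-1}<\tau<\tau_i$. We call $S$ a *verification function with margin $c$* if the following conditions hold for $\xi_\gamma,y_i\in X$.

**(V1)** For some transfer term $\mathcal W$, almost every $(\tau,\xi,y)$ and all $\theta_\gamma\in U(\tau+\gamma)$,

$$
DS+L+\mathcal W\ge c|\theta_0|^2,\qquad
DS:=\partial_\tau S+\sum_\gamma\partial_{\xi_\gamma}S\;\sigma_\gamma f .
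$$

**(V2)** At each $\tau\in\{\tau_0,\dots,\tau_M\}$ we have $S(\tau+,\xi,y)\ge S(\tau-,\xi,y)$ for all *consistent* $(\xi,y)$. Consistency means that $\xi_\gamma=0$ if $\tau+\gamma\le0$, and $\xi_\gamma=y_i$ if $\tau+\gamma=t_i$.

These are pointwise inequalities in finitely many variables. The case $q=0$ formalizes the usual pattern of a direct sufficiency proof. Convexity arguments use $S=p(\tau)\xi_0$, and Riccati-type arguments add a quadratic form. In this notation, (1) comes from the identity

$$
E=L+D(p\,\xi_0)+\sum_j(\sigma_{h_j}w_j-w_j),\qquad w_j=\ell_j(\tau)\zeta_{-h_j}. \tag{3}
$$

### 3.3. Coupled copies and the reduced problems

For a family $\mathbf z=(z^\gamma)$ indexed by real numbers, put $[\mathbf z]^\gamma(t)=\big(z^{\gamma-h_j}(t-h_j)\big)_{j=0}^d$ and consider

$$
\dot x^\gamma(t)=f(t,[\mathbf z]^\gamma(t)),\qquad x^\gamma(0)=0,\qquad u^\gamma(t)\in U(t). \tag{4}
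$$

Each copy of the system reads its delayed arguments from other copies. In the variables $\zeta_\gamma(\tau)=z^\gamma(\tau+\gamma)$, equation (4) has no delays:

$$
\dot\xi_\gamma(\tau)=f\big(\tau+\gamma,(\zeta_{\gamma-h_j}(\tau))_j\big). \tag{5}
$$

A *lifted process* is a family that satisfies (4) for all $\gamma\in\mathbb R$ and has finitely many nonzero members. Every finitely supported family of admissible controls generates one by the method of steps, since only finitely many sums of delays are at most $T$. Its cost is

$$
\tilde J=\sum_\gamma\int_0^TL(t,[\mathbf z]^\gamma)\,dt=\sum_\gamma\int_0^TE(t,[\mathbf z]^\gamma)\,dt,
$$

where the second equality is proved as (1) is. Let $\tilde c$ be the supremum of the $c$ such that $\tilde J\ge c\sum_\gamma\|u^\gamma\|^2$ for all lifted processes.

Gronwall's inequality, applied to $\sup_\gamma|x^\gamma|$, bounds the states of all processes and lifted processes. We choose $X$ to contain them in its interior.

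Let $g_1,\dots,g_\rho$ be a $\mathbb Z$-basis of the additive group $\Gamma$ generated by the delays. For $k\ge1$ put

$$
F=\Big\{\sum_l m_lg_l:\ m_l\in\{0,\dots,k-1\}\Big\},\qquad N=|F|=k^\rho,\qquad B=\bigcup_j\big(F\,\triangle\,(F-h_j)\big).
$$

Take the nodes $t_i=iT/q$, or no nodes if $q=0$.

**Definition 3.4.** The unknowns of the *reduced problem* $(P_{k,q})$ are $y\in\mathbb R^{nq}$ and a family $(z^\gamma)_{\gamma\in F\cup B}$. Equation (4) is imposed for $\gamma\in F$. For $\gamma\in B\setminus F$, the whole of $z^\gamma$ is a measurable control with values in $X\times U(t)$, extended by zero to $t<0$. Put

$$
a^2=\frac1N\sum_{\gamma\in F}\|u^\gamma\|^2,\qquad
\beta^2=\frac1N\sum_{\gamma\in B}\|z^\gamma\|^2,\qquad
\nu^2=\frac1N\sum_{\gamma\in F}\sum_{i=1}^q|x^\gamma(t_i)-y_i|^2 .
$$

The cost is

$$
\mathcal J=\mathcal E+\sqrt k\,\Big(\beta^2-\frac{|B|}{N^2}\sum_{\gamma\in F}\|z^\gamma\|^2\Big)+\nu^2,
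\qquad
\mathcal E=\frac1N\sum_{\gamma\in F}\int_0^TE(t,[\mathbf z]^\gamma)\,dt .
$$

We denote by $c_{k,q}$ the supremum of the $c$ such that $\mathcal J\ge ca^2$ for all admissible unknowns.

By (5), this is a problem of type (O). Its state $((\xi_\gamma)_{\gamma\in F},y)$ has dimension $n(k^\rho+q)$, and $\dot y=0$. We choose the time interval so that $\tau_0+\gamma<0$ and $\tau_M+\gamma>T$ for all $\gamma\in F\cup B$. Initially $\xi=0$ and $y$ is free. The terms of $\nu^2$ are point costs at the times $t_i-\gamma$. In the original control variables, the control set is fixed and compact.

## 4. Main results

Assumption 3.1 is in force throughout. Unless stated otherwise, $C$ and $k_0$ depend only on $K$, $T$, the delays and the chosen basis.

**Theorem 4.1** (reduction without commensurability). *We always have $c_{k,q}\le c_*$. For $k\ge k_0$ and $q\ge1$,*

$$
c_*\le c_{k,q}+C\,(k^{-1/2}+q^{-1}).
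$$

*Hence the candidate is a global minimizer of* (P) *with quadratic growth if and only if $c_{k,q}>0$ for some $k,q$. In that case $c_{k,q}>0$ for all large $k,q$.*

*Proof.* Given a process $z$ of (P), take $z^\gamma=z$ for all $\gamma$ and $y_i=x(t_i)$. The last two terms of $\mathcal J$ vanish, so $\mathcal J=J(u)$ by (1), and $a=\|u\|$. Thus $c_{k,q}\le c_*$.

For the other inequality, fix a process of $(P_{k,q})$. For families indexed by $F$, write $\|v^\gamma\|_F^2=N^{-1}\sum_{\gamma\in F}\|v^\gamma\|^2$.

*Step 1: a priori bounds.* By (2),

$$
\sum_{\gamma\in F}|\dot x^\gamma(t)|^2\le K^2\sum_j\sum_{\gamma\in F\cup B}|z^\gamma(t-h_j)|^2 .
$$

Gronwall's inequality gives

$$
\|\dot x^\gamma\|_F+\|[\mathbf z]^\gamma\|_F\le C(a+\beta). \tag{6}
$$

Each $h_j$ has fixed integer coordinates in the basis, so $|B|\le CN/k$. Consequently, also when $q=0$,

$$
\mathcal J\ge\mathcal E+\sqrt k\,\beta^2+\nu^2-Ck^{-1/2}(a^2+\beta^2). \tag{7}
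$$

*Step 2: merging the copies into one control.* The homomorphism $\iota:\Gamma\to\mathbb Z/N\mathbb Z$ with $\iota(g_l)=k^{l-1}$ is bijective on $F$. For $\gamma\in\Gamma$, let $\overline\gamma\in F$ have the same image as $\gamma$. If $\gamma\in F$ and $\gamma-h_j\notin F$, then both $\gamma-h_j$ and $\overline{\gamma-h_j}$ lie in $B$. For the latter, note that $\overline{\gamma-h_j}+h_j$ differs from $\gamma$ and has the same image, so it is not in $F$.

The $g_l$ are rationally independent. By Kronecker's theorem there are $\omega_r\to\infty$ with $\omega_rg_l\to k^{l-1}/N$ modulo $1$ for every $l$. Define $\gamma_r(t)\in F$ and an admissible control $u_r$ of (P) by

$$
\iota(\gamma_r(t))=\lfloor N\omega_rt\rfloor \bmod N,\qquad u_r(t)=u^{\gamma_r(t)}(t).
$$

The indicator of $\{\gamma_r=\gamma\}$ converges weakly\* to $1/N$. Therefore

$$
\|u_r\|\to a,\qquad u_r\rightharpoonup\bar u:=\frac1N\sum_{\gamma\in F}u^\gamma . \tag{8}
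$$

Moreover, $N\omega_rh_j\to\iota(h_j)$ modulo $N$. Hence $\gamma_r(t-h_j)=\overline{\gamma_r(t)-h_j}$ for all $j$, outside a subset of $[0,T]$ whose measure tends to zero.

The $u_r$ are dominated by one function in $L^2$, so their responses are bounded in $H^1$. Along a subsequence the responses converge uniformly to some $\bar x$. Put

$$
\bar Z^\gamma(t)=\big(\bar x(t-h_j),\,u^{\overline{\gamma-h_j}}(t-h_j)\big)_j .
$$

Passing to the limit in the state equation and in (1), we obtain

$$
\dot{\bar x}=\frac1N\sum_{\gamma\in F}f(t,\bar Z^\gamma),\qquad
\lim_rJ(u_r)=\frac1N\sum_{\gamma\in F}\int_0^TE(t,\bar Z^\gamma)\,dt . \tag{9}
$$

Gronwall's inequality also gives $\|\bar Z^\gamma\|_F\le Ca$.

*Step 3: the nodes keep the copies together.* With $\delta=T/q$, every $v\in H^1(0,T)$ satisfies

$$
\|v\|^2\le2\delta\sum_i|v(t_i)|^2+2\delta^2\|\dot v\|^2 .
$$

Apply this to $x^\gamma-x^{\rm av}$, where $x^{\rm av}=N^{-1}\sum_{\gamma\in F}x^\gamma$. The choice $y_i=x^{\rm av}(t_i)$ minimizes $\nu$. Using (6), we get

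$$
\|x^\gamma-x^{\rm av}\|_F\le Ce,\qquad e:=\beta+q^{-1}a+q^{-1/2}\nu .
$$

In $[\mathbf z]^\gamma$, replace each index $\gamma-h_j$ by $\overline{\gamma-h_j}$. By Step 2, the change has norm at most $C\beta$ in $\|\cdot\|_F$. Next replace every state by $x^{\rm av}$, a change of norm at most $Ce$.

Averaging (4) over $F$ now shows that $x^{\rm av}$ solves the differential equation in (9) up to an error of $L^2$ norm at most $Ce$. Hence $\|x^{\rm av}-\bar x\|_\infty\le Ce$, and so $\|[\mathbf z]^\gamma-\bar Z^\gamma\|_F\le Ce$.

The undelayed control is $u^\gamma(t)$ in both $[\mathbf z]^\gamma$ and $\bar Z^\gamma$, so the terms containing $b$ agree. By (2), (6) and (9),

$$
\big|\mathcal E-\lim_rJ(u_r)\big|\le C(a+\beta)\,e .
$$

*Step 4: absorbing the errors.* Insert this in (7) and use

$$
Ca\beta\le\tfrac14\sqrt k\,\beta^2+C'k^{-1/2}a^2,\qquad
C(a+\beta)q^{-1/2}\nu\le\tfrac12\nu^2+C'q^{-1}(a^2+\beta^2).
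$$

For $k\ge k_0$ the term $\sqrt k\,\beta^2$ dominates the other multiples of $\beta^2$, and

$$
\mathcal J\ge\lim_rJ(u_r)-C(k^{-1/2}+q^{-1})\,a^2+\tfrac12(\beta^2+\nu^2). \tag{10}
$$

If $J(u)\ge c\|u\|^2$ for all admissible $u$, then $\lim_rJ(u_r)\ge ca^2$ by (8). The theorem follows. ∎

**Theorem 4.2** (verification theorem and converse). *If a verification function with margin $c$ exists, then $c\le c_*$. Conversely, every real $c<c_*$ is the margin of a verification function. In particular:*

1. *the candidate is a global minimizer with quadratic growth if and only if it has a verification function with positive margin;*
2. *the candidate is a global minimizer if and only if it has a verification function with margin $-\varepsilon$ for every $\varepsilon>0$.*

*Proof.* We first derive an inequality that will be used again. Let $S$ have margin $c$. Let $(z^\gamma)_{\gamma\in\mathbb R}$ be any family satisfying (4), with states in the interior of $X$ and $x^\gamma(t_i)=y_i$ for all $\gamma,i$. For $\alpha\in\mathbb R$, put $\zeta^\alpha_\gamma(\tau)=z^{\alpha+\gamma}(\tau+\gamma)$ and

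$$
I_\alpha(W)=\int_{\mathbb R}W(\tau,\zeta^\alpha(\tau),y)\,d\tau .
$$

We claim that

$$
I_\alpha(L)+I_\alpha(\mathcal W)\ge c\|u^\alpha\|^2,\qquad I_\alpha(\sigma_\eta W)=I_{\alpha+\eta}(W). \tag{11}
$$

The second relation is a change of variable. For the first, note that $\zeta^\alpha$ solves (5) and is consistent at all times. Translate $y$ and the finitely many relevant $\xi_\gamma$ by a small constant vector. By Fubini's theorem, for almost every such vector, $S$ is differentiable and (V1) holds at almost every point of the translated curve. Integrate over each strip and let the vector tend to zero. The integrals of $DS$ converge to the increments of $S$ over the strips. These add up to minus the sum of the jumps of $S$, which is nonpositive by (V2). This proves (11).

For a process $z$ of (P), apply (11) to the constant family $z^\gamma=z$. Then $I_\alpha$ does not depend on $\alpha$, so $I_0(\mathcal W)=0$ and $J(u)\ge c\|u\|^2$.

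For the converse, by Theorem 4.1 it suffices to show that every real $c\le c_{k,q}$ is the margin of a verification function with $q$ nodes. The argument includes $q=0$.

Consider $(P_{k,q})$ with cost $\mathcal J-ca^2$. With $W_0=\mathbf 1_{[0,T]}(\tau)|\zeta_0|^2$, its running cost is

$$
\Lambda=\frac1N\sum_{\gamma\in F}\sigma_\gamma\big(E-c\mathbf 1_{[0,T]}|\theta_0|^2\big)
+\frac{\sqrt k}{N}\Big(\sum_{\gamma\in B}\sigma_\gamma W_0-\frac{|B|}N\sum_{\gamma\in F}\sigma_\gamma W_0\Big).
$$

By (3), for admissible control values we have

$$
\Lambda=L+D(p\,\xi_0)+\mathcal W-c|\theta_0|^2
$$

with a transfer term $\mathcal W$. Let $V$ be the value function. Put $S=V+p(\tau)\xi_0$ on $(\tau_0,\tau_M)$ and $S=0$ elsewhere. Theorem 2.1 gives (V1) inside this interval, and both sides of (V1) vanish outside it.

At $\tau_0$, consistency means $\xi=0$, and $V(\tau_0+,0,y)\ge0$ because $c\le c_{k,q}$. At the later jump times the point costs vanish on consistent arguments. Finally, $S(\tau_M-,\cdot)=0$. Thus (V2) holds. ∎

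The next theorem identifies what can be proved without nodes. The verification function may involve any finite set of real shifts.

**Theorem 4.3** (verification without nodes). *If a verification function without nodes has margin $c$, then $c\le\tilde c$. Every real $c<\tilde c$ is the margin of such a function. Moreover, for $k\ge k_0$,*

$$
c_{k,0}\le\tilde c\le c_{k,0}+Ck^{-1/2}.
$$

*Proof.* Apply (11) to a lifted process and sum over $\alpha\in\mathbb R$. Only finitely many terms are nonzero, and the transfer terms cancel. This gives $c\le\tilde c$. The construction in the previous proof then yields $c_{k,0}\le\tilde c$ for every $k$. It also reduces the remaining assertions to the upper bound on $\tilde c$.

Fix a process $\mathbf z$ of $(P_{k,0})$. For $\gamma\in F$ put $\hat z^\gamma=z^\gamma$ and $Z^\gamma=[\mathbf z]^\gamma$. For all other $\gamma$ put $\hat z^\gamma=0$ and $Z^\gamma=0$. Then $\dot{\hat x}^\gamma=f(t,Z^\gamma)$ for every $\gamma$.

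The $j$th components of $Z^\gamma$ and $[\hat{\mathbf z}]^\gamma$ can differ only if exactly one of $\gamma$ and $\gamma-h_j$ is in $F$. In that case $\gamma-h_j\in B$. Hence

$$
\frac1N\sum_\gamma\|Z^\gamma-[\hat{\mathbf z}]^\gamma\|^2\le C\beta^2 .
$$

Let $\tilde{\mathbf z}$ be the lifted process with controls $\hat u^\gamma$. Gronwall's inequality for $\sum_\gamma|\tilde x^\gamma-\hat x^\gamma|^2$ gives the same bound with $\tilde{\mathbf z}$ in place of $\hat{\mathbf z}$. By (2) and (6), its cost satisfies $|\tilde J/N-\mathcal E|\le C(a+\beta)\beta$. As in Step 4, (7) yields

$$
\mathcal J\ge\tilde J/N-Ck^{-1/2}a^2+\tfrac12\beta^2 . \tag{12}
$$

Since $\sum_\gamma\|\tilde u^\gamma\|^2=Na^2$, the bound follows. ∎

We now pass to second order. Suppose first that $f$ is linear and $L$ is a quadratic form in $Z$. For $\omega\in\mathbb R$ and a complex control $u$, solve

$$
\dot x=i\omega x+f(t,[z](t))\quad\text{on }[0,T], \tag{13}
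$$

with zero initial data, and put

$$
Q_\omega(u)=\int_0^T\big(L(t,\operatorname{Re}[z])+L(t,\operatorname{Im}[z])\big)\,dt,
\qquad
\kappa(\omega)=\inf_{u\ne0}\frac{Q_\omega(u)}{\|u\|^2}.
$$

If no delayed argument is present, multiplication by $e^{i\omega t}$ shows that $\kappa$ is constant.

**Lemma 4.4.** *In this linear-quadratic setting, let $U(t)$ contain a fixed ball about zero for $t\in[0,T]$, and let a verification function have margin $c$. Then $Q_\omega(u)\ge c\|u\|^2$ for every $\omega$ and every bounded complex $u$ whose response* (13) *vanishes at the nodes.*

*Proof.* For small $\varepsilon>0$ and every phase $\phi$, the family

$$
z^\gamma(t)=\varepsilon\operatorname{Re}\big(e^{i(\phi+\omega\gamma-\omega t)}z(t)\big),\qquad 0\le t\le T,
$$

satisfies (4), with $y=0$. Shifting the index by $\eta$ has the same effect as shifting $\phi$ by $\omega\eta$. So the mean of $I_0(\mathcal W)$ over $\phi\in[0,2\pi]$ is zero. The mean of (11) is $\frac12\varepsilon^2Q_\omega(u)\ge\frac12c\,\varepsilon^2\|u\|^2$. ∎

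For nonlinear (P), assume in addition that:

- $f,L$ are twice differentiable in $Z$, with second derivatives continuous at $Z=0$ uniformly in $t$;
- $U(t)$ contains a fixed ball about zero for $t\in[0,T]$;
- the candidate is an extremal, that is, $b=0$.

The *accessory problem* has dynamics $\partial_Zf(t,0)Z$ and integrand $\frac12\partial_Z^2H(t,0)[Z,Z]$. We let $Q_\omega$ and $\kappa$ refer to it, so that $Q_0$ is the second variation. Let $(A_{k,q})$ be its reduced problem, with all controls unconstrained in $L^2$. For small $\varepsilon$, let $(P^\varepsilon)$ be (P) restricted to $|u(t)|\le\varepsilon$.

**Theorem 4.5** (frequency condition and Riccati test). *Under these assumptions, put $\underline\kappa=\inf_{\omega\in\mathbb R}\kappa(\omega)$.*

1. *A verification function without nodes, for* (P) *or for some $(P^\varepsilon)$, has margin at most $\underline\kappa$. Every $c<\underline\kappa$ is the margin of such a function for $(P^\varepsilon)$ when $\varepsilon$ is small.*
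2. *We have $\underline\kappa>0$ if and only if $(A_{k,0})$ passes the Riccati test for some $k$, and then it passes for all large $k$.*
3. *The second variation is coercive, that is, $\kappa(0)>0$, if and only if $(A_{k,q})$ passes the Riccati test for some $k,q$, and then it passes for all large $k,q$.*
4. *If the self-adjoint operator representing $Q_0$ is invertible and has finite Morse index $\mu$, then the cost of $(A_{k,q})$ has index $\mu$ for all large $k,q$.*

*Proof.* We first show that the lifted constant $\tilde c_A$ of the accessory problem equals $\underline\kappa$. By homogeneity and density, it does not matter whether controls range over the unit ball or over all of $L^2$. Theorem 4.3 and Lemma 4.4 give $\tilde c_A\le\underline\kappa$.

Conversely, for a lifted process of the accessory problem put

$$
z_\omega(t)=\sum_\gamma e^{i\omega(t-\gamma)}z^\gamma(t).
$$

Then $[z_\omega](t)=\sum_\gamma e^{i\omega(t-\gamma)}[\mathbf z]^\gamma(t)$, and $z_\omega$ solves (13). Average the inequality $Q_\omega(u_\omega)\ge\underline\kappa\|u_\omega\|^2$ over $|\omega|\le\lambda$ and let $\lambda\to\infty$. The cross terms disappear, leaving $\tilde J\ge\underline\kappa\sum_\gamma\|u^\gamma\|^2$. Thus $\tilde c_A=\underline\kappa$.

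(1) Along a lifted process of $(P^\varepsilon)$, all states are uniformly $O(\varepsilon)$. Hence $f$ differs from its linearization by $O(\varepsilon)|Z|$. By Gronwall's inequality, the nonlinear and linearized responses differ by $O(\varepsilon)(\sum_\gamma\|u^\gamma\|^2)^{1/2}$ in $\ell^2(L^2)$. Also,

$$
E=\tfrac12\partial_Z^2H(t,0)[Z,Z]+o(|Z|^2).
$$

The two lifted costs therefore differ by $o(1)\sum_\gamma\|u^\gamma\|^2$, uniformly in the number of copies. So the lifted constant of $(P^\varepsilon)$ increases to $\underline\kappa$ as $\varepsilon\downarrow0$, and that of (P) is no larger. Now apply Theorem 4.3.

For the remaining parts, note that the proofs of (10) and (12) use only $L^2$ bounds, so they apply to $(A_{k,q})$. For fixed $k,q$, the quantity $a^2+\beta^2+\nu^2$ dominates a positive multiple of $|y|^2$ plus the squared norms of all controls. This follows from (6) and the definition of $\nu$.

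(2) If $\underline\kappa>0$, then (12) makes $\mathcal J$ coercive for large $k$. If $\mathcal J$ is coercive, then $\underline\kappa=\tilde c_A\ge c_{k,0}>0$. Apply Theorem 2.2.

(3) The same argument applies, with (10) and $c_{k,q}\le\kappa(0)$.

(4) Let $\Pi$ be the projection onto the negative spectral subspace of $Q_0$. There are $c_1,c_2>0$ with $Q_0(u)\ge c_1\|u\|^2-c_2\|\Pi u\|^2$. By (8), $\Pi u_r\to\Pi\bar u$. For large $k,q$, (10) thus makes $\mathcal J$ coercive on the subspace $\Pi\bar u=0$, whose codimension is at most $\mu$. On constant families with $y_i=x(t_i)$ we have $\mathcal J=Q_0$, which supplies a negative subspace of dimension $\mu$. ∎

Our last theorem shows what commensurability is needed for.

**Theorem 4.6.** *Fix the delays and a horizon $T\ge2h_d$. For the class of all problems satisfying Assumption 3.1, the following are equivalent.*

1. *The delays are commensurable, that is, $\rho=1$.*
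2. *Every global minimizer has a verification function with margin zero.*
3. *There is an integer $q$ such that every global minimizer with quadratic growth has a verification function with margin zero and at most $q$ nodes.*

*Proof.* Suppose that $\Gamma=h\mathbb Z$ with $h>0$, and let the candidate be a global minimizer. We combine Guinn's reduction with an exact penalty. Put $q=\lceil T/h\rceil-1$ and $t_i=ih$. On $0<\tau<h$, the equations (5) for $\gamma=0,h,\dots,qh$ form a closed system, because arguments at negative times are ignored. Give it the running cost $\sum_{i=0}^q\sigma_{ih}L$ and the terminal cost

$$
\lambda\sum_{i=1}^q|\xi_{(i-1)h}(h)-y_i| .
$$

A solution starting from $\xi_0=0$ and $\xi_{ih}=y_i\in X$ concatenates to a trajectory of (P) with jumps at the nodes. By Gronwall's inequality, its integral cost differs from $J(u)\ge0$ by at most a constant times the sum of the norms of the jumps. So the value at these initial points is nonnegative for large $\lambda$.

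The running cost, restricted to $(0,h)$, differs from $L$ almost everywhere by the transfer term $\sum_i(\sigma_{ih}W_i-W_i)$, where $W_i=\mathbf 1_{[ih,(i+1)h)}L$. By Theorem 2.1, the value function is a verification function with margin zero. This proves (2) and (3).

Now suppose that two delays $h,h'$ have irrational ratio. We construct counterexamples with $\dot x=v$, controls $u=(v,w)\in[-1,1]^2$ and zero initial data.

Rotation by $h$ on $[0,h+h')$ has steps $+h$ and $-h'$, and all its forward orbits are dense. Choose disjoint open intervals $O_1,O_2,\dots$ in $(0,h+h')$. For each $l$, choose an orbit segment

$$
a_l=s_{l,0},\ s_{l,1},\ \dots,\ s_{l,M_l}=a_l',\qquad a_l<a_l',\quad a_l,a_l'\in O_l .
$$

Choose $\eta_l>0$ so that $[a_l,a_l'+\eta_l]\subset O_l$ and the intervals $s_{l,i}+[0,\eta_l]$, $0\le i\le M_l$, are disjoint subsets of $[0,T]$. Let the $\eta_l$ decrease so fast that

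$$
(M_l+1)\sum_{l'>l}(M_{l'}+1)\,\eta_{l'}<\eta_l .
$$

Let $A_l$ consist of the $t\in[0,\eta_l]$ for which no $s_{l,i}+t$ lies in an interval $s_{l',i'}+[0,\eta_{l'}]$ with $l'>l$. Then $|A_l|>0$, and all the sets $s_{l,i}+A_l$ are pairwise disjoint. Define

$$
\begin{aligned}
\Delta_l={}&\int_{a_l}^{a_l'+\eta_l}v^2\,dt+\int_{A_l}|w(a_l+t)-x(a_l+t)|^2\,dt\\
&+\sum_{i=1}^{M_l}\int_{A_l}|w(s_{l,i}+t)-w(s_{l,i-1}+t)|^2\,dt,\\
J_l={}&\Delta_l+\varepsilon_l\int_{A_l}w(a_l'+t)\,x(a_l'+t)\,dt .
\end{aligned}
$$

Telescoping along the orbit segment and using $\dot x=v$, we find a constant $C_l$ with

$$
\int_{A_l}|w(a_l'+t)-x(a_l'+t)|^2\,dt\le C_l\Delta_l .
$$

Since $wx\ge-\frac14(w-x)^2$, we can choose $0<\varepsilon_l\le1$ so that $J_l\ge0$. The functional $J=\sum_l2^{-l}J_l$ is the integral of a quadratic form in $[z](t)$ with bounded measurable coefficients. It has zero as a global minimizer.

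Fix $l$ and put $\omega=\pi/(a_l'-a_l)$. Let $\chi$ be a Lipschitz function supported in $O_l$ and equal to one on $[a_l,a_l'+\eta_l]$. Set

$$
x(t)=e^{i\omega(t-a_l)}\chi(t),\qquad v(t)=e^{i\omega(t-a_l)}\dot\chi(t).
$$

Set $w(s_{l,j}+t)=e^{i\omega t}$ for $t\in A_l$ and $0\le j\le M_l$, and $w=0$ elsewhere. This process solves (13). The contributions of $\Delta_l$ and of all $J_{l'}$ with $l'\ne l$ vanish, so

$$
Q_\omega(u)=-2^{-l}\varepsilon_l|A_l|<0 .
$$

By Lemma 4.4, a verification function with margin zero needs a node in every $O_l$. This is impossible, so (2) fails.

Finally, zero minimizes $J+\varepsilon\|u\|^2$ with quadratic growth. Given $q$, the first $q+1$ test processes still have negative cost when $\varepsilon$ is small. At least $q+1$ nodes are then needed, so (3) fails. ∎

## 5. An illustrative example

Consider the state-linear problem

$$
\min\int_0^2\Big(u(t)^2+3x(t)x(t-1)+\tfrac13u(t)u(t-\sqrt2)\Big)dt,
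\qquad \dot x=u,\qquad |u|\le1,
$$

with zero initial data and candidate $u^*=0$. The state and control delays are incommensurable, and the integrand is not convex.

We first show that nodes are necessary. For $\omega=\pi$, the pair $u=e^{i\pi t}$, $x=te^{i\pi t}$ solves (13). We have $\|u\|^2=2$ and

$$
Q_\pi(u)=2-3\int_1^2t(t-1)\,dt+\tfrac13(2-\sqrt2)\cos(\pi\sqrt2)<-\tfrac12 .
$$

By Lemma 4.4, every verification function without nodes has margin below $-1/4$, however many shifted values it involves.

The single node $t_1=1$ suffices. Put

$$
W_1=\tfrac16\mathbf 1_{[\sqrt2,2]}\,\theta_{-\sqrt2}^2,\qquad
W_2=\mathbf 1_{[1,2]}\big(\tfrac23\theta_0^2+3\xi_0\xi_{-1}\big),
$$

and $\mathcal W=(W_1-\sigma_{\sqrt2}W_1)+(\sigma_1W_2-W_2)$. We have $\frac13\theta_0\theta_{-\sqrt2}\ge-\frac16(\theta_0^2+\theta_{-\sqrt2}^2)$, and the intervals $[\sqrt2,2]$ and $[0,2-\sqrt2]$ are disjoint. Hence

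$$
L+\mathcal W\ge\tfrac16\theta_0^2+\mathbf 1_{[0,1]}\Big(\tfrac23(\theta_0^2+\theta_1^2)+3\xi_0\xi_1\Big).
$$

For $0<\tau<1$ define

$$
S=P_0(\tau)(\xi_0-y)^2-P_1(\tau)(\xi_1-y)^2,\qquad
P_0=\tan\frac{3\tau}2,\quad P_1=\tan\frac{3(1-\tau)}2,
$$

and put $S=0$ elsewhere. The coefficients are bounded because $3/2<\pi/2$. Consistency forces $\xi_1=y$ at $\tau=0$ and $\xi_0=y$ at $\tau=1$, so (V2) holds with equality. On $(0,1)$, completing squares gives

$$
\begin{aligned}
DS+\tfrac23(\theta_0^2+\theta_1^2)+3\xi_0\xi_1
={}&\tfrac23\big(\theta_0+\tfrac32P_0(\xi_0-y)\big)^2+\tfrac23\big(\theta_1-\tfrac32P_1(\xi_1-y)\big)^2\\
&+\tfrac34(\xi_0+\xi_1-2y)^2+\tfrac34(\xi_0+\xi_1)^2\ \ge0 .
\end{aligned}
$$

Thus $S$ has margin $1/6$. By Theorem 4.2, $J(u)\ge\frac16\|u\|^2$, and zero is the unique global minimizer.

## 6. Conclusion

For the problems considered here, passing to a non-delayed problem and applying a classical sufficient condition proves the optimality of every global minimizer with quadratic growth, whatever the ratios of the delays. Values of the state at fixed nodes are in general indispensable. Without them, verification functions test the lifted problem, and to second order they test all frequency shifts of the second variation.

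Endpoint and state constraints are not treated. The dimension of our reduced problem increases as the growth constant decreases, and Theorem 4.6 shows that, for incommensurable delays and long horizons, the number of nodes cannot stay bounded. Bang–bang minimizers typically lack quadratic growth in $L^2$. With incommensurable delays they are covered here only up to an arbitrarily small negative margin.
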